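\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\pr{{\rm Pr}}
\def\A{{\mathcal A}}
\def\F{{\mathcal F}}
\def\K{{\mathcal K}}
\def\V{{\mathcal V}}
\def\Z{{\mathcal Z}}
\def\Ev{{\mathcal E}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\err}{err}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{A Few Hash-Functions Are Almost as Good as a Random Codebook}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hash-based encodings replace the stored random codebook of hyperdimensional computing by $k$ hash evaluations per symbol. Practitioners use a handful of hash-functions, while the available guarantees require $k$ to grow with the size of the problem or pay for small $k$ in dimension. We prove that, for every fixed $k\ge3$, a signed hash encoding of dimension $d$ approximates linear predictors as well as a dense Gaussian codebook of dimension $(1-1/k-o(1))d$. The comparison holds for every data distribution and every predictor, whatever the size of the alphabet. It excludes an event of probability $d^{2-k+o(1)}$, and this exponent is optimal. We also show that three nonzeros per column and $O(r/\delta)$ rows suffice for $(1+\delta)$-approximate sketch-and-solve regression on $r$ variables, and for rank-$r$ approximation. With $O(r)$ rows, the best previous guarantees needed $\Theta(\sqrt{\log r})$ nonzeros, which is nearly the limit of any argument based on the smallest singular value.
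\end{abstract}

\section{Introduction}

Hyperdimensional computing (HDC) assigns a random $d$-dimensional codeword to each of $m$ symbols, represents an input by combining the codewords of its symbols, and fits a linear model to the result \cite{kanerva}. When $m$ is in the millions, the codebook is too large to store. Thomas et al.\ \cite{source} proposed to generate sparse codewords as they are needed, using $k$ hash-functions. This leaves two costs: the number $d$ of model parameters and the number $k$ of hash evaluations per symbol. How much must one pay in $d$ to keep $k$ small?

Their theory and their experiments give different answers. The theory asks the encoding to preserve dot-products, and takes $k$ of order at least $(\log m)/\gamma$, where $\gamma$ measures the separation between classes. In their experiments on click-through data, $k=4$ did best and $k=100$ brought no gain. Numerical linear algebra has the same discrepancy. Sketches with four nonzeros per column behave much like Gaussian sketches in practice \cite{camano}, although at linear dimension they provably fail to preserve lengths on a subspace, even from below \cite{hrt,beretta}.

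A learner, however, chooses its weights after the hash-functions are drawn, and can correct for collisions. We show that this correction costs at most a factor of about $k/(k-1)$ in dimension. Our results are the following.
\begin{itemize}
\item For every data distribution and linear predictor, $k\ge3$ hash-functions in dimension $d$ match the approximation error of a Gaussian codebook of dimension $(1-1/k-\varepsilon)d$, up to a factor $1+\varepsilon$ (Theorem \ref{thm:gaussian}). The failure probability is optimal up to logarithms.
\item If the data span $r$ dimensions, then any $d$ exceeding $rk/(k-1)$ by a constant factor preserves linear separability, however small the margin (Corollary \ref{cor:margin}).
\item Three nonzeros per column give the Gaussian rate $1+O(r/d)$ for sketch-and-solve least squares and for low-rank approximation (Theorem \ref{thm:ls}).
\item All of this holds with $O(\log^4d)$-independent hash-functions, so no codebook has to be stored.
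\end{itemize}
The results follow from one inequality for the inverse of a sparse random Gram matrix (Theorem \ref{thm:main}).

\section{Background and Related Work}

\subsection{Hashing for Learning and HDC}

Feature hashing goes back to \cite{shi,weinberger}, and the version with $k$ signed hash-functions is the sparse Johnson--Lindenstrauss transform of \cite{kn}. It appears in \cite{source} alongside the Bloom filter. Sharp analyses of these encodings \cite{freksen,jagadeesan}, and capacity bounds for HDC \cite{clarkson}, concern the preservation of norms and dot-products. For data supported on $r$ coordinates, it is classical that a constant number of hash-functions and $O(r)$ cells can store any function of those coordinates \cite{bloomier}. That argument peels a random hypergraph. It does not apply to correlated features, for which the relevant subspace is not spanned by coordinates.

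\subsection{Sparse Sketches}

A $d\times m$ matrix is a \emph{subspace embedding} if it nearly preserves all lengths in a given $r$-dimensional subspace. With $k=1$ this takes $d$ of order $r^2$, and larger constant $k$ was known to suffice with $d=r^{1+c}$ \cite{cw,nn}. At $d=O(r)$, logarithmic sparsity suffices \cite{heidary} and constant sparsity does not. Composing a sparse sketch with further transforms gives fast algorithms for matrix problems \cite{cddr}, but no longer a constant amount of work per symbol.

Cama\~no et al.\ \cite{camano} showed that a constant lower bound on lengths, called \emph{subspace injection}, already gives constant-factor regression and low-rank approximation. They conjectured that constant sparsity achieves it at $d=O(r)$. Huang, Rudelson and Tikhomirov \cite{hrt} refuted this. Beretta et al.\ \cite{beretta} then showed that sparsity $O(\sqrt{\log r})$ suffices, and that $\Omega(\sqrt{\log r/\log\log r})$ is necessary for the standard sparse constructions. Theirs is the closest earlier result. We obtain the algorithmic conclusions at sparsity three, with factor $1+\delta$. Precise error formulas are known for dense sketches \cite{dllm,ew}, and these serve as our benchmark.

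\subsection{Techniques}

We describe random hash-functions by partially filled tables, following Zhandry's compressed oracles \cite{zhandry}. Multiplication by the sketch then becomes a sum of creation, annihilation and diagonal operators. To our recollection, a representation of this kind also underlies Heidary's moment bounds \cite{heidary}. We further use the $\ell_1$ argument for expanders from \cite{berinde}, the weighted estimates of Agmon \cite{agmon} and Combes--Thomas \cite{ct}, and Gordon's comparison theorem \cite{gordon}. The main new ingredient is Lemma \ref{lem:coercive}, a lower bound that remains useful when the Gram matrix has eigenvalues close to zero.

\section{Problem Formulation and Data Model}

Inputs are vectors $x\in\R^m$. They may be numeric, or they may be the $s$-hot vectors of sets of $s$ symbols. We place no restriction on their distribution beyond the existence of $\Sigma=\E[xx^T]$. Norms are Euclidean or operator norms unless marked otherwise.

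\begin{definition}[Hash encoding]
Let $d=kB$, and split the $d$ rows into $k$ blocks of size $B$. For $t\in[k]$, the hash-function $\psi_t$ sends each symbol $j\in[m]$ to a uniformly distributed pair $(i,\sigma)$, where $i$ is a row of block $t$ and $\sigma=\pm1$. Put $S_{ij}=\sigma$ for these pairs, and $S_{ij}=0$ otherwise. The encoding of $x$ is $\Phi x$, where $\Phi=S/\sqrt k$.
\end{definition}

Throughout, $k\ge3$ and $\varepsilon\in(0,1/2)$ are fixed. The constants $c,C,d_0$, and those in $O(\cdot)$ and $o(\cdot)$, depend only on $k$ and $\varepsilon$. All results assume $d\ge d_0$. The functions $\psi_1,\dots,\psi_k$ are independent of one another, and each takes independent values on any set of at most $C\log^4d$ symbols.

\begin{definition}[Approximation error]
For a matrix $M$ with $m$ columns, a predictor $\theta\in\R^m$ and $\lambda\ge0$, let
\[
\err_M(\theta;\lambda)=\min_w\ \E_x(\theta\cdot x-w\cdot Mx)^2+\lambda\|w\|^2,
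\qquad \err_M(\theta)=\err_M(\theta;0).
\]
\end{definition}

If $\theta$ is the best linear predictor under squared loss, then $\err_M(\theta)$ is exactly the excess risk caused by encoding.

We describe the directions that an encoding should retain by a matrix $0\preceq T\preceq I$. The two cases of interest are the projection onto a subspace and the matrix $\Sigma(\Sigma+\kappa I)^{-1}$. Define the \emph{load} of $T$ by
\[
\rho(T)=\frac1d\left(\tr T+\frac{\tr T^2}{k-1}\right)\le\frac{k}{k-1}\cdot\frac{\tr T}{d}.
\]
For a projection, equality holds.

\begin{theorem}\label{thm:main}
Let $0\preceq T\preceq I$ and $\varepsilon\le\mu\le1-\rho(T)-\varepsilon$. Put
\[
K=I-T+\mu^{-1}T^{1/2}\Phi^T\Phi T^{1/2},
\]
and let $\Ev$ be the event that $K\succeq(c/\log^4d)I$. Then:
\begin{enumerate}
\item[(a)] $\pr(\Ev^c)\le p_d:=(\log d)^{32k}/d^{k-2}$.
\item[(b)] $\E[\one_\Ev K^{-1}]\preceq(1+\varepsilon)I$.
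\item[(c)] $\E[\one_\Ev\|K^{-1}\zeta\|^2]\le C\,\E\|\zeta\|^2$ for every random vector $\zeta$ whose coordinates are polynomials of degree at most two in the entries of $\Phi$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:main} contains the proof. The load has a simple interpretation. Suppose we assign a weight to a symbol through one of its rows. This disturbs the other symbols in that row. Each of them can be repaired through its remaining $k-1$ rows, which disturbs further symbols, and so on. On an $r$-dimensional subspace, one expects each round to multiply the squared disturbance by $r/((k-1)B)=\rho$, so that the repairs converge when $\rho<1$.

\section{Learning from Hash-Based Encodings}

\subsection{Comparison with a Dense Codebook}

\begin{theorem}\label{thm:gaussian}
Fix any data distribution.
\begin{enumerate}
\item[(a)] Let $G$ be a $d'\times m$ matrix of independent standard Gaussians, with $d'=\lfloor(1-1/k-\varepsilon)d\rfloor$. There is an event $\Ev$ of probability at least $1-p_d$ such that, for every $\theta$,
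\[
\E[\one_\Ev\err_\Phi(\theta)]\le(1+\varepsilon)\,\E[\err_G(\theta)].
\]
\item[(b)] Let $\kappa>0$, $T=\Sigma(\Sigma+\kappa I)^{-1}$ and $\varepsilon\le\mu\le1-\rho(T)-\varepsilon$. There is an event $\Ev$ of probability at least $1-p_d$ such that, for every $\theta$,
\[
\E[\one_\Ev\err_\Phi(\theta;\mu\kappa)]\le(1+\varepsilon)\err_I(\theta;\kappa)\le(1+\varepsilon)\kappa\|\theta\|^2.
\]
\end{enumerate}
\end{theorem}

This is proved in Appendix \ref{app:gaussian}. By part (a), four hash-functions retain at least three quarters of the value of each dimension, asymptotically, on every problem. Part (b) also controls the norm of the weights. It says that hashing costs no more than an increase in the ridge penalty on the original data.

\begin{remark}
Suppose the inputs are $s$-hot and the $j$-th most common symbol has frequency $f_j\le Mj^{-\alpha}$, with $\alpha>1$. By concavity, $\tr T\le\sum_jf_j/(f_j+\kappa)$, whatever the correlations between symbols. Part (b) then gives error at most a constant (depending also on $M,\alpha$) times $d^{-\alpha}$ for every unit $\theta$. An analysis through dot-products uses the weights $w=\Phi\theta$. By Equation \ref{eq:variance} below, their mean squared error is at least $(s-2)/d$ for every $k$.
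\end{remark}

\subsection{Separability}

As in \cite{source}, let $\gamma>0$ be the squared distance between the convex hulls of two finite sets $\Z,\Z'\subset\R^m$. Let $\gamma_\Phi$ be the same quantity after encoding.

\begin{corollary}\label{cor:margin}
Let $U$ be a subspace of dimension $r$, with $\rho=kr/((k-1)d)\le1-\varepsilon$. There is an event $\Ev$ of probability at least $1-p_d$ on which all separable pairs $\Z,\Z'\subset U$ remain separable. For each such pair,
\[
\E[\one_\Ev\,\gamma/\gamma_\Phi]\le\frac{1+\varepsilon}{1-\rho}.
\]
\end{corollary}

The proof is in Appendix \ref{app:ls}. Neither $d$ nor $k$ depends on $\gamma$ or $m$.

\begin{remark}\label{rem:bloom}
Without a rank assumption, take any distribution on $\Z\cup\Z'$, and $\kappa$ as in Theorem \ref{thm:gaussian}(b). A unit vector separates the classes with margin $\sqrt\gamma/2$. By Markov's inequality, the best affine classifier on $\Phi x$ therefore has expected error at most $4(1+\varepsilon)\kappa/\gamma+p_d$.

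For $s$-hot inputs, consider also the binary Bloom filter with one bit for each of the $2d$ pairs $(i,\sigma)$. Unless two symbols of $x$ receive the same pair, $(Sx)_i$ is the difference of the two bits of row $i$. The same error bound thus holds for the Bloom filter with an additional term $k^2s^2/(4d)$.
\end{remark}

\subsection{The Number and Type of Hash-Functions}

The probability $p_d$ is optimal up to its logarithmic factor. Let $\Sigma$ be the projection onto $d'$ coordinates. Then $\err_G=0$ almost surely, so on the event in Theorem \ref{thm:gaussian}(a), no two of the corresponding columns of $\Phi$ may coincide. For fully random hash-functions, these coincidences are pairwise independent and have expected number $z=\binom{d'}2(2B)^{-k}$. By the second moment method, one occurs with probability at least $z/(1+z)=\Omega(d^{2-k})$. For $k\le2$ and $d'$ proportional to $d$, the same calculation gives a constant failure probability. Three is therefore the smallest $k$ for which the comparison can hold with probability tending to one.

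For $B$ a power of two, polynomial hashing provides the required independence with $O(\log^4d\cdot\log(m+d))$ stored bits. This does not depend on $s$ or $\gamma$.

\section{Least Squares and Low-Rank Approximation}

One may also hash the $m$ equations of a regression problem and solve the smaller problem. The hashed residual is correlated with the hashed design, so a bound on the expected inverse Gram matrix does not suffice here. This is the purpose of part (c) of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:ls}
Suppose $r\le(1-1/k-\varepsilon)d$.
\begin{enumerate}
\item[(a)] Let $A\in\R^{m\times r}$ have rank $r$. There is an event $\Ev$ of probability at least $1-p_d$ on which $\|\Phi Az\|^2\ge c\|Az\|^2/\log^4d$ for all $z$. For every $b\in\R^m$, the minimizer $\hat z$ of $\|\Phi(Az-b)\|$ satisfies
\[
\E[\one_\Ev\|A\hat z-b\|^2]\le(1+Cr/d)\min_z\|Az-b\|^2.
\]
\item[(b)] Let $X$ be a matrix with $m$ columns, and $X_r$ its best rank-$r$ approximation. There are an event $\Ev$ of probability at least $1-p_d$ and a matrix $\hat X$ of rank at most $r$, with columns in the range of $X\Phi^T$, such that
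\[
\E[\one_\Ev\|X-\hat X\|_F^2]\le(1+Cr/d)\|X-X_r\|_F^2.
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix \ref{app:ls}, bounds the nonnegative excess error. Markov's inequality then shows that $k=3$ and $d=O(r/\delta)$ give a $(1+\delta)$-approximation with probability $0.9$, for every $\delta\in(0,1)$. Forming the sketch takes three additions per nonzero entry of the input.

\section{Conclusion and Discussion}

For fitting linear models, a fixed number $k\ge3$ of signed hash-functions can replace a dense random codebook at the price of a factor $k/(k-1)+o(1)$ in dimension. The small singular values that obstruct earlier analyses do occur. They affect too few directions to harm any fixed prediction or regression problem.

Three limitations remain. The results are asymptotic, and the value of $d_0$ produced by the proof is far above practical dimensions. We do not claim that the factor $k/(k-1)$ is optimal. Finally, our comparison is for bundling by sums. For the binary Bloom filter we prove only the weaker bound of Remark \ref{rem:bloom}.

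\begin{thebibliography}{99}\small
\bibitem{agmon} S. Agmon. \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton, 1982.
\bibitem{beretta} L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin, D. P. Woodruff. Optimal injectivity of the SparseStack. arXiv:2611.12867, 2026.
\bibitem{berinde} R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Allerton}, 2008.
\bibitem{camano} C. Cama\~no, E. N. Epperly, R. A. Meyer, J. A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.
\bibitem{bloomier} B. Chazelle, J. Kilian, R. Rubinfeld, A. Tal. The Bloomier filter. \emph{SODA}, 2004.
\bibitem{cddr} S. Chenakkod, M. Derezi\'nski, X. Dong, M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. \emph{STOC}, 2024.
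\bibitem{clarkson} K. L. Clarkson, S. Ubaru, E. Yang. Capacity analysis of vector symbolic architectures. arXiv:2301.10352, 2023.
\bibitem{cw} K. L. Clarkson, D. P. Woodruff. Low rank approximation and regression in input sparsity time. \emph{STOC}, 2013.
\bibitem{ct} J. M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 1973.
\bibitem{dllm} M. Derezi\'nski, F. Liang, Z. Liao, M. W. Mahoney. Precise expressions for random projections. \emph{NeurIPS}, 2020.
\bibitem{ew} E. N. Epperly, R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
\bibitem{freksen} C. B. Freksen, L. Kamma, K. G. Larsen. Fully understanding the hashing trick. \emph{NeurIPS}, 2018.
\bibitem{gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 1985.
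\bibitem{heidary} Heidary. Preprint on SparseStack subspace embeddings, 2026. Result as described in \cite{beretta}.
\bibitem{hrt} H. Huang, M. Rudelson, K. Tikhomirov. Preprint, 2026. Result as described in \cite{beretta}.
\bibitem{jagadeesan} M. Jagadeesan. Understanding sparse JL for feature hashing. \emph{NeurIPS}, 2019.
\bibitem{kn} D. M. Kane, J. Nelson. Sparser Johnson--Lindenstrauss transforms. \emph{J. ACM}, 2014.
\bibitem{kanerva} P. Kanerva. Hyperdimensional computing. \emph{Cognitive Computation}, 2009.
\bibitem{nn} J. Nelson, H. L. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. \emph{FOCS}, 2013.
\bibitem{shi} Q. Shi, J. Petterson, G. Dror, J. Langford, A. Smola, S. V. N. Vishwanathan. Hash kernels for structured data. \emph{JMLR}, 2009.
\bibitem{source} A. Thomas, B. Khaleghi, G. K. Jha, S. Dasgupta, N. Himayat, R. Iyer, N. Jain, T. Rosing. Streaming encoding algorithms for scalable hyperdimensional computing. arXiv:2209.09868, 2022.
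\bibitem{toh} C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{weinberger} K. Weinberger, A. Dasgupta, J. Langford, A. Smola, J. Attenberg. Feature hashing for large scale multitask learning. \emph{ICML}, 2009.
\bibitem{zhandry} M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We construct an approximate solution of $Ku=\zeta$ that has low degree in the hash values. Until Appendix \ref{app:finish}, all hash values are independent and uniform. We often use the following counting bound: if a matrix has entries at most $x$ in absolute value, and at most $y$ nonzeros in each row and column, then its norm is at most $xy$.

\subsubsection{Tables}

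A \emph{cell} is a pair $(t,j)$, and its value is $\psi_t(j)$. Attach to each cell a real inner-product space with orthonormal basis $\ket\varnothing$ and $\ket{i,\sigma}$, one vector for each of its $2B$ values. Put
\[
\ket*=\frac1{\sqrt{2B}}\sum_{i,\sigma}\ket{i,\sigma},
\qquad
\ket{\bar\imath}=\frac{\ket{i,+}-\ket{i,-}}{\sqrt2}.
\]
The map
\[
f\mapsto(\E f)\ket\varnothing+\frac1{\sqrt{2B}}\sum_{i,\sigma}\big(f(i,\sigma)-\E f\big)\ket{i,\sigma}
\]
is an isometry from the $L^2$ space of the cell onto the orthogonal complement of $\ket*$.

Let $\F$ be the tensor product of these spaces over all cells. Its basis vectors are \emph{tables} $D$, in which each cell is either empty or filled with a value. The \emph{level} of $D$ is the number $|D|$ of filled cells, and $N$ is the operator multiplying $D$ by $|D|$. We also view $D$ as a bipartite graph between symbols and rows, with one edge per filled cell. Let $\cyc(D)$ be its cycle rank, that is, edges minus vertices plus components.

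The product isometry identifies random variables with the range of the projection
\[
\Pi=\bigotimes_{\rm cells}\big(1-\ket*\bra*\big),
\]
which commutes with $N$. A random variable has level at most $n$ exactly when it is a sum of functions of at most $n$ cells each. Random vectors in $\R^m$ are the elements $v=(v_j)_j$ of $\Pi\F\otimes\R^m$. Deterministic matrices act on the second factor.

For a row $i$ in block $t$, define two operators on the cell $(t,j)$:
\[
a_{ij}=\ket\varnothing\bra{\bar\imath},
\qquad
\Delta_{ij}=\ket{i,+}\bra{i,+}-\ket{i,-}\bra{i,-}.
\]
Let $f,g$ be functions of that cell, with centered parts $f',g'$. Since $\E S_{ij}=0$,
\[
\E[fS_{ij}g]=\E[f'S_{ij}g']+\E f\,\E[S_{ij}g']+\E g\,\E[S_{ij}f']
=\big\langle f,\big(\Delta_{ij}+B^{-1/2}(a_{ij}+a_{ij}^*)\big)g\big\rangle.
\]
Hence $Sv=\Pi Zv$ for every random vector $v$, where $Z=Z_0+Z_++Z_-$ and
\[
(Z_0v)_i=\sum_j\Delta_{ij}v_j,\qquad
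(Z_+v)_i=\frac1{\sqrt B}\sum_ja_{ij}^*v_j,\qquad
(Z_-v)_i=\frac1{\sqrt B}\sum_ja_{ij}v_j.
\]
These operators change the level by $0$, $+1$ and $-1$. Both $Z_+$ and $Z_-$ preserve the range of $\Pi$, because $\ket\varnothing$ and $\ket{\bar\imath}$ are orthogonal to $\ket*$.

Write $Z_-^t$ for the rows of $Z_-$ in block $t$. Let $V_t$ project onto the span of those $D\otimes e_j$ for which the cell $(t,j)$ is empty in $D$. Finally, put
\[
H=Z_0^*Z_0+\sum_tV_t.
\]
This operator acts on each table separately, by a matrix $H_D$. If $S^D$ is the part of $S$ recorded in $D$, then $H_D$ is $(S^D)^TS^D$ plus the diagonal matrix that counts the empty cells of each symbol. In particular, $H_D=kI$ for the empty table.

\subsubsection{Operator Estimates}

\begin{lemma}\label{lem:ops}
On inputs of level at most $n$, where $1\le n\le B$, the following hold for every $m\times m$ matrix $R$ with $\|R\|\le1$.
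\begin{enumerate}
\item[(i)] $\|Z_0\|^2\le n$, $\ \|Z_+\|^2\le k+1$, and $\|Z_-R\|^2\le(\|R\|_F^2+n)/B$.
\item[(ii)] $\|Z_-^tR(1-V_{t'})\|^2\le2n/B$ whenever $t\ne t'$.
\item[(iii)] If $v=\Pi v$, then $\|\Pi(Z_0+Z_+)v\|^2=\langle v,Hv\rangle+O(n/\sqrt B)\|v\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first bound follows from $\|S^D\|_F^2=|D|$.

The $(j,j')$ block of $Z_+^*Z_+$ is $B^{-1}\sum_ia_{ij}a_{ij'}^*$. The blocks with $j=j'$ give $\sum_tV_t$. The remaining part is symmetric and has entries of size at most $1/(2B)$. It has at most $2n$ nonzeros per column, since one must choose a filled cell to empty and a sign for the new cell. Thus
\begin{equation}\label{eq:plus}
\Big\|Z_+^*Z_+-\sum_tV_t\Big\|\le n/B,
\end{equation}
which gives the second bound.

For the third, put $\Gamma=RR^T$. For $y$ of level at most $n$,
\[
B\|R^TZ_-^*y\|^2=\sum_{i,i',j,j'}\Gamma_{jj'}\langle a_{ij}^*y_i,a_{i'j'}^*y_{i'}\rangle.
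\]
Terms in which both operators act on the same cell vanish unless $i=i'$, and they sum to at most $\tr\Gamma\,\|y\|^2$. Operators on different cells commute. With $g_{ii'}=(a_{i'j}y_i)_j$, the other terms therefore sum to $\sum_{i,i'}\langle g_{ii'},\Gamma^{ii'}g_{i'i}\rangle$. Here $\Gamma^{ii'}$ is $\Gamma$ with its diagonal removed if $i,i'$ share a block, and is $\Gamma$ otherwise. Both matrices have norm at most one. Since $\sum_{i,j}a_{ij}^*a_{ij}\preceq N$, the sum is at most $\sum_{i,i'}\|g_{ii'}\|^2\le n\|y\|^2$.

(ii) Split $\F$ orthogonally according to the set $J$ of symbols whose cell in block $t'$ is filled. The operator $Z_-^t$ preserves this splitting. On the part indexed by $J$, the operator $1-V_{t'}$ is the coordinate projection $P_J$. Apply (i) to $RP_J$, for which $\|RP_J\|_F^2\le|J|\le n$.

(iii) We have $(1-\Pi)\Delta_{ij}v_j=B^{-1/2}\ket*\bra{\bar\imath}v_j$, where the operator acts on the cell $(t,j)$. For fixed $i$ these vectors are orthogonal for different $j$, because each has exactly one cell in the state $\ket*$. Consequently
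\[
\|(1-\Pi)Z_0v\|^2=B^{-1}\sum_{i,j}\|a_{ij}v_j\|^2\le(k/B)\|v\|^2.
\]
In view of this and Equation \ref{eq:plus}, it remains to bound $\langle v,Z_0^*Z_+v\rangle$. For $j=j'$, the rows of block $t$ contribute the operator $B^{-1/2}\sum_i\Delta_{ij}a_{ij}^*=\ket*\bra\varnothing$. Its quadratic form vanishes on the range of $\Pi$. The part with $j\ne j'$ has entries of size at most $B^{-1/2}$. It has at most $2n$ nonzeros per column (a filled cell and a sign), and at most $n+1$ per row (the new cell). Its norm is thus $O(n/\sqrt B)$.
\end{proof}

\begin{lemma}\label{lem:cycles}
Let $n\ge1$ and $1\le\Lambda\le\sqrt B/n^{3/2}$, and let $W$ be either of the diagonal operators $\Lambda^{\pm\cyc}$. On inputs of level at most $n$, both $WZW^{-1}-Z$ and $W\Pi W^{-1}-\Pi$ have norm $O(\Lambda n^{3/2}/\sqrt B)$.
\end{lemma}

\begin{proof}
The operator $Z_0$ commutes with $W$. Adding or removing an edge changes $\cyc$ by at most one. It changes $\cyc$ only if both endpoints of the edge occur in the smaller table. The entries of $Z_\pm$ that change $\cyc$ therefore number $O(n)$ in each row and column, and each has size at most $B^{-1/2}$. This proves the first bound.

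On tables with a given set of filled cells, $\Pi$ is a product of at most $n$ factors $1-\ket*\bra*$. Consider one factor, and fix the values of all other cells. Up to a scalar, $W$ multiplies at most $2n$ of the $2B$ values of this cell by $\Lambda^{\pm1}$, and fixes the rest. So $W$ and $W^{-1}$ move $\ket*$ by at most $\Lambda\sqrt{n/B}\le1/n$, and conjugation changes the factor by at most $3\Lambda\sqrt{n/B}$. The product changes by at most $(1+3\Lambda\sqrt{n/B})^n-1$.
\end{proof}

\begin{lemma}\label{lem:expand}
If $|D|=n\ge1$ and $\cyc(D)\le k-2$, then $H_D\succeq I/(kn)$.
\end{lemma}

\begin{proof}
The symbols absent from $D$ contribute a diagonal block $kI$. For the others, give each empty cell a new row of its own. Their block of $H_D$ is then $\hat S^T\hat S$, where $\hat S$ has at most $kn$ nonzero rows and has $k$ entries $\pm1$ in each column. The graph of $\hat S$ still has cycle rank at most $k-2$.

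A nonempty set $J$ of symbols therefore meets $\nu(J)\ge(k-1)|J|-(k-3)$ rows. For $|J|\ge2$ this gives
\[
2\nu(J)-k|J|\ge|J|+(k-3)(|J|-2)\ge|J|.
\]
For $|J|=1$ the left side is $k$, so the same conclusion holds. Now let $J_z=\{j:|x_j|>z\}$. Writing $j\sim i$ when $\hat S_{ij}\ne0$,
\[
\|\hat Sx\|_1\ge\sum_i\Big(2\max_{j\sim i}|x_j|-\sum_{j\sim i}|x_j|\Big)
=\int_0^\infty\big(2\nu(J_z)-k|J_z|\big)\,dz\ge\|x\|_1.
\]
Hence $\sqrt{kn}\,\|\hat Sx\|\ge\|x\|$.
\end{proof}

\subsubsection{The Main Inequality}

Let $L=\lceil C_0\log^4d\rceil$. The constant $C_0$ is chosen in Appendix \ref{app:finish}. Until then, it affects only $d_0$. Put $\delta=L/\sqrt B$, so that $\delta=o(1/L)$. Multiplication of random vectors by $K$ is the operator
\[
\K=I-T+(k\mu)^{-1}T^{1/2}\,\Pi Z^*\Pi Z\,T^{1/2}.
\]
Let $\V$ be the space of random vectors of level at most $L$, and let $\Theta$ project onto tables with $\cyc\ge k-1$. Define $\A$ to be the compression of $\K+\Theta$ to $\V$. We write $u_n$ for the part of $u$ at level $n$, and $u'=u-u_0$. Thus $u_0=\E u$.

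\begin{lemma}\label{lem:coercive}
For every $u\in\V$,
\[
\langle u,\A u\rangle\ge(1-O(\delta))\|u_0\|^2+c\|N^{-1/2}u'\|^2.
\]
In particular, $\A\succeq c(1+N)^{-1}$ on $\V$.
\end{lemma}

\begin{proof}
Put $v=T^{1/2}u$ and $q=(I-T)^{1/2}u$. Write $Sv=\alpha+\beta$, with $\alpha=Z_-v$ and $\beta=\Pi(Z_0+Z_+)v$. Since $Z_-$ vanishes at level zero,
\[
\alpha=Z_-Tv'+Z_-(T-T^2)^{1/2}q'.
\]
By Lemma \ref{lem:ops}(ii), up to a vector of norm $O(\delta)\|u\|$,
\[
Z_-^tTv'=\frac1{k-1}\sum_{t'\ne t}Z_-^tTV_{t'}v'.
\]
By convexity and Lemma \ref{lem:ops}(i), the squared norms of the right sides sum over $t$ to at most
\[
\frac1{k-1}\sum_{t'}\|Z_-TV_{t'}v'\|^2\le\frac{\tr T^2+L}{(k-1)B}\sum_{t'}\|V_{t'}v'\|^2.
\]
The second term of $\alpha$ has squared norm at most $\frac{\tr(T-T^2)+L}{kB}\cdot k\|q'\|^2$. Observe that
\[
\frac{\tr T^2}{(k-1)B}+\frac{\tr(T-T^2)}{kB}=\rho(T)=:\rho,
\]
and that $\sum_t\|V_tv'\|^2+k\|q'\|^2\le k\|u\|^2$. The Cauchy--Schwarz inequality and $\sum_tV_t\preceq H$ now give
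\[
\|\alpha\|^2\le\rho X+O(\delta)\|u\|^2,
\qquad\text{where } X=\langle v',Hv'\rangle+k\|q'\|^2.
\]
On the other hand, Lemma \ref{lem:ops}(iii) gives
\[
\|\beta\|^2=k\|v_0\|^2+\langle v',Hv'\rangle+O(\delta)\|u\|^2.
\]
Since $\|\beta\|^2\le\|Sv\|^2/\mu+\|\alpha\|^2/(1-\mu)$, we obtain
\begin{align*}
k\langle u,\K u\rangle=k\|q\|^2+\frac{\|Sv\|^2}\mu
&\ge k\|u_0\|^2+\Big(1-\frac\rho{1-\mu}\Big)X-O(\delta)\|u\|^2\\
&\ge k\|u_0\|^2+\varepsilon X-O(\delta)\|u\|^2.
\end{align*}
On each table the squared norms of $v$ and $q$ add up to that of $u$. Applying Lemma \ref{lem:expand} to the tables with $\cyc\le k-2$, we get $X+\|\Theta u\|^2\ge\|N^{-1/2}u'\|^2/k$. The error $O(\delta)\|u'\|^2$ is absorbed because $N\le L$ and $\delta=o(1/L)$.
\end{proof}

\subsubsection{Decay of the Solution}

We next show that $\A^{-1}$ creates little mass on large tables or on tables with many cycles. For a small constant $a\in(0,1)$, put
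\[
W_1=\exp\big(a(1+N)^{1/4}\big),\qquad W_2=\Lambda^{\cyc},\qquad\Lambda=\sqrt B/L^4,
\]
and define the norm $[u]=\|W_1u\|+\|W_2u\|$.

\begin{lemma}\label{lem:decay}
There are constants $a,C_1$ such that $[\A^{-1}\zeta]\le C_1L[\zeta]$ for all $\zeta\in\V$. If $\zeta$ has level at most two, then also $\|\A^{-1}\zeta\|\le C\|\zeta\|$.
\end{lemma}

\begin{proof}
Since $\tr T\le kB$, Lemma \ref{lem:ops}(i) gives $\|Z_\pm T^{1/2}\|=O(1)$ on levels up to $L+2$. The operator $\K$ changes levels by at most two, and each term that changes the level contains at most one factor $Z_0$. So its block between levels $n\ne n'$ has norm $O(\sqrt{1+n})$. The same holds for $\A$.

Let $u=\A^{-1}\zeta$, and let $w_n$ be the value of $W_1$ at level $n$. By the symmetry of $\A$,
\[
\langle W_1u,\A W_1u\rangle=\langle W_1u,W_1\zeta\rangle-\frac12\sum_{n,n'}(w_n-w_{n'})^2\langle u_n,\A u_{n'}\rangle.
\]
For $|n-n'|\le2$ we have $(w_n-w_{n'})^2\le Ca^2(1+n)^{-3/2}w_nw_{n'}$. The last sum is therefore at most $Ca^2\|(1+N)^{-1/2}W_1u\|^2$ in absolute value. By Lemma \ref{lem:coercive}, the left side is at least $c\|(1+N)^{-1/2}W_1u\|^2$. Choosing $a$ small and applying Cauchy--Schwarz gives
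\[
\|(1+N)^{-1/2}W_1u\|\le C\|(1+N)^{1/2}W_1\zeta\|.
\]
This implies $\|W_1u\|\le CL\|W_1\zeta\|$. It also implies the second claim, because $w_n\ge c\sqrt{1+n}$.

For $W_2$, extend $\A$ to all elements of $\F\otimes\R^m$ of level at most $L$ by
\[
\hat\A=\one_{N\le L}\,\Pi(\K+\Theta)\Pi+(1-\Pi).
\]
Lemma \ref{lem:coercive} gives $\|\hat\A^{-1}\|=O(L)$. By Lemma \ref{lem:cycles}, conjugation by $W_2$ changes each factor $\Pi$, $Z$ or $Z^*$ by $O(L^{-5/2})$. The remaining factors commute with $W_2$. As $\|ZT^{1/2}\|=O(\sqrt L)$, it follows that
\[
\|W_2\hat\A W_2^{-1}-\hat\A\|=O(L^{-3/2}).
\]
A Neumann series now gives $\|W_2\hat\A^{-1}W_2^{-1}\|=O(L)$ for large $d$.
\end{proof}

\subsubsection{Completing the Proof}\label{app:finish}

Choose $C_0$ so that $\exp(aL^{1/4})\ge d^k$, and put $\eta=\Lambda^{-(k-1)}$. For $u\in\V$,
\[
\K u-\A u=\one_{N>L}\,\K u-\Pi\Theta u.
\]
The first term involves only levels $L-1$ and $L$ of $u$, so its norm is $O(\sqrt L\,d^{-k})\|W_1u\|$. The second has norm at most $\eta\|W_2u\|$. Hence, for every $\zeta\in\V$, the random vector $u=\A^{-1}\zeta$ satisfies
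\begin{equation}\label{eq:solve}
Ku=\zeta+f,\qquad\|f\|\le\eta[u]\le C_1L\eta[\zeta].
\end{equation}

The identity in Equation \ref{eq:solve} holds for every choice of hash values, and $u,\zeta,f$ have level at most $L+2$. Their first and second moments are therefore the same under any $(2L+4)$-independent hash-functions. From now on, expectations and $L^2$ norms refer to such hash-functions.

\medskip\noindent\textbf{Part (a).} Let $\tau=c/\log^4d$, with $c$ so small that $\tau\le\min\{1/2,1/(2C_1L)\}$. Let $Q$ be the random projection onto the eigenspaces of $K$ with eigenvalue less than $\tau$. Thus $\Ev=\{Q=0\}$. Let $M$ be the supremum of $\|Q\zeta\|/[\zeta]$ over nonzero $\zeta\in\V$, which is at most one. By Equation \ref{eq:solve},
\[
\|Q\zeta\|\le\tau\|Qu\|+\|f\|\le(\tau M+\eta)\,C_1L[\zeta].
\]
So $M\le2C_1L\eta$. In particular, $\E[\theta^TQ\theta]\le CL^2\eta^2\|\theta\|^2$ for every deterministic $\theta$.

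Since $K\succeq I-T$, any unit vector $x$ in the range of $Q$ has $x^TTx\ge1/2$. Therefore
\[
\pr(\Ev^c)\le2\,\E\tr(QT)\le CL^2\eta^2d\le CL^{8k-6}d^{2-k}\le p_d.
\]

\medskip\noindent\textbf{Part (c).} The vector $\zeta$ has level at most two. Tables of that size have no cycles, so $[\zeta]\le C\|\zeta\|$. On $\Ev$ we have $K^{-1}\zeta=u-K^{-1}f$, and
\[
\|\one_\Ev K^{-1}f\|\le\|f\|/\tau=o(1)\|\zeta\|.
\]
Finally, $\|u\|\le C\|\zeta\|$ by Lemma \ref{lem:decay}.

\medskip\noindent\textbf{Part (b).} Take $\zeta=\theta$, a deterministic unit vector. By Lemma \ref{lem:coercive},
\[
(1-O(\delta))\|u_0\|^2\le\langle u,\A u\rangle=\theta\cdot u_0\le\|u_0\|.
\]
Hence $\theta\cdot u_0\le1+o(1)$. With the bounds from part (c),
\[
\E[\one_\Ev\theta^TK^{-1}\theta]\le\theta\cdot u_0+\pr(\Ev^c)^{1/2}\|u\|+\|\one_\Ev K^{-1}f\|\le1+o(1).
\]
This proves Theorem \ref{thm:main}.\qed

\subsection{Proof of Theorem \ref{thm:gaussian}}\label{app:gaussian}

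We use Gordon's theorem \cite{gordon} in the form given in \cite{toh}.

\begin{theorem}[Gaussian min--max theorem]
Let $G\in\R^{d'\times m}$, $g\in\R^{d'}$ and $h\in\R^m$ have independent standard Gaussian entries. Let $w$ and $y$ range over compact subsets of $\R^{d'}$ and $\R^m$, and let $F$ be continuous. For every real $z$,
\[
\pr\Big(\min_w\max_y\big[w^TGy+F(w,y)\big]<z\Big)\le
2\,\pr\Big(\min_w\max_y\big[\|w\|\,h\cdot y+\|y\|\,g\cdot w+F(w,y)\big]\le z\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:gaussian}]
We begin with (b). Solving the ridge problem gives, for $\lambda>0$,
\[
\err_M(\theta;\lambda)=\lambda\,\theta^T\Sigma^{1/2}\big(\Sigma^{1/2}M^TM\Sigma^{1/2}+\lambda I\big)^{-1}\Sigma^{1/2}\theta.
\]
Thus $\err_I(\theta;\kappa)=\kappa\theta^TT\theta$. Moreover,
\[
\Sigma^{1/2}\Phi^T\Phi\Sigma^{1/2}+\mu\kappa I=\mu(\Sigma+\kappa I)^{1/2}K(\Sigma+\kappa I)^{1/2},
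\]
so $\err_\Phi(\theta;\mu\kappa)=\kappa\theta^TT^{1/2}K^{-1}T^{1/2}\theta$. Theorem \ref{thm:main} gives the claim.

For (a), put $r_*=(1-1/k-\varepsilon/2)d$. Any $T$ with $\tr T\le r_*$ has load at most $1-\varepsilon/2$. We may therefore use Theorem \ref{thm:main} with $\mu=\varepsilon/4$, and with $\varepsilon/4$ in place of $\varepsilon$.

If $\Sigma$ has rank at most $r_*$, let $T$ project onto its range. On $\Ev$, the matrix $\Phi$ is injective on that range, so $\err_\Phi=0$. Otherwise, choose $\kappa>0$ such that $T=\Sigma(\Sigma+\kappa I)^{-1}$ has trace $r_*$. By (b), it suffices to prove
\begin{equation}\label{eq:gauss}
\E[\err_G(\theta)]\ge(1-o(1))\,\kappa\theta^TT\theta.
\end{equation}
We may assume $\theta^TT\theta>0$. With $y$ in the range of $\Sigma$, and $\Sigma^+$ the pseudoinverse,
\[
\tfrac12\err_G(\theta)=\min_w\max_y\big[w^TGy+\theta\cdot y-\tfrac12y^T\Sigma^+y\big].
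\]
In the comparison problem, use $\|y\|\,g\cdot w\ge-\|y\|^2/(2\kappa)-\kappa\|g\|^2\|w\|^2/2$, and choose $y=\kappa T(\theta+\|w\|h)$. With $\xi=h^TTh-\|g\|^2$, the objective is then at least
\[
\frac\kappa2\Big(\theta^TT\theta+2\|w\|\,\theta^TTh+\|w\|^2\xi\Big)
\ge\frac\kappa2\Big(\theta^TT\theta-\frac{(\theta^TTh)^2}{\xi}\Big),
\]
provided $\xi>0$. The variable $\xi$ has mean at least $\varepsilon d/2$ and variance at most $4d$. Also, $\E(\theta^TTh)^2\le\theta^TT\theta$. So with probability $1-o(1)$, the last expression is at least $(1-o(1))\kappa\theta^TT\theta/2$.

To meet the compactness condition, restrict to $\|w\|\le R$ and $\|y\|\le R'$. The restriction on $y$ can only decrease the original min--max value. Our choice of $y$ is feasible for all such $w$ with probability tending to one as $R'\to\infty$. Apply the min--max theorem, let $R'\to\infty$, and then let $R\to\infty$. This gives $\err_G(\theta)\ge(1-o(1))\kappa\theta^TT\theta$ with probability $1-o(1)$, which proves Equation \ref{eq:gauss}.
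\end{proof}

\subsection{Proofs of Corollary \ref{cor:margin} and Theorem \ref{thm:ls}}\label{app:ls}

In both proofs, $T=P$ is the projection onto an $r$-dimensional subspace $U$. Then $K$ preserves $U$, and acts on it as $\mu^{-1}P\Phi^T\Phi P$.

\begin{proof}[Proof of Corollary \ref{cor:margin}]
Apply Theorem \ref{thm:main} with $\varepsilon'=\varepsilon^2/4$ in place of $\varepsilon$, and with $\mu=1-\rho-\varepsilon'$. The direction between the closest points of the two hulls is a unit vector $\theta\in U$ with $\theta\cdot(x-x')\ge\sqrt\gamma$ for all $x\in\Z$ and $x'\in\Z'$.

On $\Ev$, put $w=\mu^{-1}\Phi K^{-1}\theta$. Then $w\cdot\Phi x=\theta\cdot x$ for all $x\in U$, so
\[
\gamma/\gamma_\Phi\le\|w\|^2=\mu^{-1}\theta^TK^{-1}\theta.
\]
The claim follows from Theorem \ref{thm:main}(b), since $(1+\varepsilon')/\mu\le(1+\varepsilon)/(1-\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ls}]
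(a) Let $U$ be the range of $A$. Its load is at most $1-\varepsilon$. Apply Theorem \ref{thm:main} with $\mu=\varepsilon/2$, and with $\varepsilon/2$ in place of $\varepsilon$. The lower bound on $\|\Phi Az\|$ follows from the definition of $\Ev$.

Let $y=(I-P)b$ and $\zeta=P\Phi^T\Phi y$. On $\Ev$, the normal equations give $A\hat z-Pb=\mu^{-1}K^{-1}\zeta$. Hence
\[
\|A\hat z-b\|^2=\|y\|^2+\mu^{-2}\|K^{-1}\zeta\|^2.
\]
Expanding over the signs shows that, for any fixed vectors $x,y$,
\begin{equation}\label{eq:variance}
\E(\Phi x\cdot\Phi y-x\cdot y)^2=\frac1d\Big(\|x\|^2\|y\|^2+(x\cdot y)^2-2\sum_jx_j^2y_j^2\Big).
\end{equation}
Summing over $x$ in an orthonormal basis of $U$ gives $\E\|\zeta\|^2\le r\|y\|^2/d$. The vector $\zeta$ is quadratic in $\Phi$, so Theorem \ref{thm:main}(c) bounds the expected excess error on $\Ev$ by $Cr\|y\|^2/d$.

(b) We may assume $r\le m$. Let the columns of $A$ be the top $r$ right singular vectors of $X$. Apply (a) with $b$ equal to each row of $X$, noting that $\Ev$ depends only on $A$. The fitted rows form the matrix $\hat X=X\Phi^T((\Phi A)^+)^TA^T$, which has the required rank and range. Summing the bounds over the rows proves the claim.
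\end{proof}

\end{document}
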